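\documentclass[11pt]{article}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rank}{Rank}

\begin{document}

\title{Depth of the Kalman-Type Criterion for Mean-Field Type\\
Linear Game-Based Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
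\maketitle

\begin{abstract}
Chen and Yu's Kalman-type criterion decides the exact controllability of a
time-invariant mean-field type game-based control system with $n$ states and
$N$ agents by means of $2(1+N)n$ blocks. It assumes invertible control weights
and regulator's diffusion coefficients of full row rank. Under the same
assumptions and for $n\ge2$, we prove that this number of blocks is optimal if
and only if $N<n$. For $N\le 2n$ the optimal number is
$n\min\{N,n\}+n\min\{N,2n\}+O(n)$. This formula holds for every $N$ in the
class of systems whose drift and diffusion matrices have a nonderogatory linear
combination. Without that restriction, $O(n^2\log n)$ blocks suffice, however
many agents there are. For exactly controllable systems, the regulator's least
energy for reaching zero in a short time $T$ is $O(T^{-(4(1+N)n-2)})$, and this
exponent is attained if and only if $N<n$.
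\end{abstract}

\section{Introduction}

In a game-based control system (GBCS, for short), a regulator announces a
control and several agents answer it by playing a Nash game. The model is due to
Zhang and Guo \cite{ZG1,ZG2}. Liu and Yu \cite{LY} treated random coefficients,
and Chen and Yu \cite{CY} introduced the mean-field version (MF-GBCS, for
short). Each of the $N$ agents brings an $n$-dimensional adjoint process. The
regulator therefore faces a system of dimension
\[
L=(1+N)n,
\]
although only $n$ of its coordinates are to be steered.

Rank criteria for stochastic systems go back to Peng \cite{Peng}. They involve
all words in two matrices, so the number of columns grows exponentially with the
number of blocks. L\"u and Zhang \cite{LZ} reduced Peng's criterion to $n$
blocks, and Yu \cite{Yu} obtained a criterion with $2n$ blocks for mean-field
systems. Recently, Sun et al.\ \cite{SYZ} gave a short proof of the latter and
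Hautus-type criteria for steering the whole state. For systems without
mean-field items, L\"u and Wang \cite{LW} obtained rank criteria for arbitrary
diffusion coefficients and a polynomial bound for the energy of fast controls.
The criterion of \cite{CY} comes from applying \cite{Yu} in dimension $L$, and
so it has $2L$ blocks. This argument does not use the structure of the game: all
adjoint equations share the same coefficients, and the weights are symmetric. To
our knowledge, it has not been studied whether this structure shortens the
criterion.

We call the number of blocks that a system really needs its {\it depth}. A
related algebraic question is Paz's problem \cite{Paz}: how long must words in
$n\times n$ matrices be in order to span the algebra they generate? The
conjectured answer $2n-2$ was proved by Guterman et al.\ \cite{GLMS} in the
presence of a nonderogatory matrix. In general, Shitov \cite{Sh} proved the
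bound $2n\log_2n+4n$, and the recent preprint \cite{Lin} gives a linear bound.
These results do not answer our question. Applied in dimension $L$, they give
bounds growing with $N$. Applied in dimension $n$, they ignore the feedback
between the state and the adjoint processes. We need relations among words which
are not only of low degree, but also remain of low rank under this feedback.

Our contributions are the following. They concern $n\ge2$ and the assumptions of
the criterion in \cite{CY}, which are recalled in Section \ref{S2}.
\begin{enumerate}[(i).]
\item The depth $2L$ occurs if and only if $N<n$ (see Theorem \ref{T:few} and
Proposition \ref{P:mean}). The extremal examples are games with positive
definite running weights.

\item The depth never exceeds $n(n+1)(2\log_2n+5)$, whatever $N$ is. If the
drift and diffusion matrices $A$, $C$ have a nonderogatory linear combination,
which is the generic case, it never exceeds $3n(n+1)$ (see Theorems
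\ref{T:cent} and \ref{T:main}).

\item The largest depth is $n\min\{N,n\}+n\min\{N,2n\}$ up to an error of at
most $6n$. This holds for $N\le2n$, and for all $N$ in the nonderogatory class
(see Theorem \ref{T:main}). Roughly, each of the first $n$ agents costs $2n$
blocks, each of the next $n$ costs $n$ blocks, and in that class further agents
cost nothing. The examples for $N\ge n$ use indefinite weights, which the
criterion allows.

\item For an exactly controllable system, the regulator's least energy for
reaching zero has the order $T^{-\gamma}$ as $T\to0$, with an integer
$\gamma\le4L-2$. Equality occurs for some system if and only if $N<n$ (see
Theorem \ref{T:energy}).
\end{enumerate}

Section \ref{S2} recalls the model and defines the depth. The examples are
constructed in Section \ref{S3} and the upper bounds are proved in Section
\ref{S4}. Section \ref{S5} deals with the energy. Section \ref{S6} collects the
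bounds and states what remains open.

\section{Problem formulation}\label{S2}

Throughout, $n\ge2$, $N\ge1$, and $e_1,\dots,e_n$ is the standard basis of
$\R^n$. A square matrix is {\it nonderogatory} if it has a cyclic vector. For a
word $w$ in two letters $\mathsf a,\mathsf c$, we write $|w|$ for its length and
$w(F,G)$ for its value at $\mathsf a=F$, $\mathsf c=G$. All processes are square
integrable and adapted to the filtration of a one-dimensional Brownian motion
$W$.

\subsection{MF-GBCS and its backward system}

Every coefficient $M$ has a mean-field companion $\bar M$. We put
$\widehat M=M+\bar M$ and $M[\xi]=M\xi+\bar M\,\E\xi$. With the regulator's
control $u_0\in\R^{m_0}$ and the agents' controls $u_i\in\R^{m_i}$, the state
$x\in\R^n$ satisfies
\begin{equation}\label{state}
\dd x=\Big\{A[x]+\sum_{i=0}^NB_i[u_i]\Big\}\dd s
+\Big\{C[x]+\sum_{i=0}^ND_i[u_i]\Big\}\dd W,\qquad s\in[0,T].
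\end{equation}
Agent $i$ has the cost
$\E\{\langle H_i[x(T)],x(T)\rangle+\int_0^T(\langle Q_i[x],x\rangle
+\langle R_i[u_i],u_i\rangle)\dd s\}$ with symmetric weights. The MF-GBCS
consists of \eqref{state} and, for $1\le i\le N$,
\begin{equation}\label{adj}
\left\{\begin{aligned}
&\dd y_i=-\big\{A^\top[y_i]+C^\top[z_i]+Q_i[x]\big\}\dd s+z_i\,\dd W,
\qquad y_i(T)=H_i[x(T)],\\
&R_i[u_i]+B_i^\top[y_i]+D_i^\top[z_i]=0.
\end{aligned}\right.
\end{equation}
It is {\it exactly controllable} if, for all $x_0\in\R^n$ and
$x_T\in L^2_{\mathcal F_T}(\Omega;\R^n)$, some $u_0$ admits a solution with
$x(0)=x_0$ and $x(T)=x_T$. We keep the labels of \cite{CY} for the assumptions.

\medskip
\noindent{\bf Assumption (H1).} $H_i,\widehat H_i,Q_i,\widehat Q_i\ge0$ and
$R_i,\widehat R_i>0$ for $1\le i\le N$.

\noindent{\bf Assumption (H2).} $R_i$ and $\widehat R_i$ are invertible for
$1\le i\le N$.

\noindent{\bf Assumption (H4).} $\Rank D_0=\Rank\widehat D_0=n$.

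\noindent{\bf Assumption (H5).} All coefficients are constant.
\medskip

From now on, a {\it system} is an MF-GBCS satisfying (H2), (H4) and (H5), with
arbitrary $m_0,\dots,m_N$. Under (H1) its solutions are exactly the Nash
equilibria of the agents.

Let $\bC_1=B_0D_0^\top(D_0D_0^\top)^{-1}$. Let $\bA_2$ and $\bC_2$ be the block
rows with $i$-th blocks $-(B_i-\bC_1D_i)R_i^{-1}B_i^\top$ and
$-(B_i-\bC_1D_i)R_i^{-1}D_i^\top$. Let $Q$ be the block column of the $Q_i$, and
let $\widetilde A$, $\widetilde C$ be block diagonal with $N$ copies of $A$,
$C$. Define
\begin{equation}\label{bold}
\bA=\begin{pmatrix}A-\bC_1C&\bA_2\\-Q&-\widetilde A^\top\end{pmatrix},\quad
\bC=\begin{pmatrix}\bC_1&\bC_2\\0&-\widetilde C^\top\end{pmatrix},\quad
\bB=\begin{pmatrix}B_0-\bC_1D_0\\0\end{pmatrix},\quad
\Pi=\begin{pmatrix}I_n&0\end{pmatrix}.
\end{equation}
The same formulas with hatted coefficients define $\hA,\hC,\hB$, and hence
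$\bar\bA,\bar\bC,\bar\bB$. Note that the hatted and the unhatted coefficients
can be prescribed independently. For a word $w$, set
\[
\Gamma_w=\begin{cases}\Pi\hA^j\hB,&w=\mathsf a^j,\\
\Pi\hA^j\hC\,w'(\bA,\bC)\bB,&w=\mathsf a^j\mathsf c\,w'.\end{cases}
\]
Let $\mathscr X_k$ be the span of the columns of all $\Gamma_w$ with $|w|<k$,
and let $\mathscr X=\bigcup_k\mathscr X_k$. For $k\le 2L$, $\mathscr X_k$ is the
span of the first $k$ blocks $\Pi\mathcal D_1,\dots,\Pi\mathcal D_k$ of the
Kalman-type matrix in \cite{CY}.

\begin{lemma}[Theorems 3.3, 3.9 and 3.12 in \cite{CY}]\label{L:CY}
(i). A system is equivalent to the backward system
\begin{equation}\label{back}
\dd y=\big\{\bA[y]+\bC[z]+\bB[v]\big\}\dd s+z\,\dd W,\qquad y_i(T)=H_i[x(T)],
\end{equation}
for $y=(x,y_1,\dots,y_N)$. In one direction $v=u_0$. In the other, $u_0$ is a
fixed linear function of $v,y,z$ and their expectations.

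(ii). Let $\Phi(0)=I_L$ and
$\dd\Phi=-\{\Phi\bA+\E[\Phi]\bar\bA\}\dd s-\{\Phi\bC+\E[\Phi]\bar\bC\}\dd W$.
Put $\Theta=\Pi(\Phi\bB+\E[\Phi]\bar\bB)$. If $x(T)=0$, then
$x(0)=-\E\int_0^T\Theta v\,\dd s$.

(iii). The system is exactly controllable if and only if
$\mathscr X_{2L}=\R^n$.
\end{lemma}

\subsection{Depth of the Kalman-type criterion}

\begin{definition}
The {\rm depth} $\kappa$ of a system is the least $k$ with
$\mathscr X_k=\mathscr X$. The largest depth of a system with $n$ states and $N$
agents is denoted by $\kappa^*(n,N)$.
\end{definition}

Let $V_k$ be the span of the columns of all $w(\bA,\bC)\bB$ with $|w|<k$. These
spaces increase strictly up to an index $\nu\le L$ and are constant afterwards.
For $\beta\in\R^n$, let $d_\beta\le L$ be the dimension of the span of the rows
$\beta^\top\Pi\hA^j$, $j\ge0$. The first $d_\beta$ of these rows form a basis of
their span. Therefore
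\begin{equation}\label{two}
\beta\perp\mathscr X_{d_\beta+\nu}\quad\Longrightarrow\quad\beta\perp\mathscr X .
\end{equation}
In particular $\kappa\le2L$, and exact controllability means
$\mathscr X=\R^n$.

\medskip
\noindent{\bf Problem (D).} To determine $\kappa^*(n,N)$.
\medskip

All our examples will be exactly controllable. Thus a criterion with fewer
blocks than their depth gives a wrong answer for them.

\section{Lower bounds for the depth}\label{S3}

\subsection{A Hamiltonian matrix of maximal relative degree}

Consider the $L\times L$ matrix
\[
\mathcal H=\begin{pmatrix}A&-S_1&\cdots&-S_N\\-Q_1&-A^\top&&\\
\vdots&&\ddots&\\-Q_N&&&-A^\top\end{pmatrix}.
\]

\begin{proposition}\label{P:rel}
Let $N<n$ and $A=\mathrm{diag}\{1,\dots,n\}$. There exist positive definite
$S_i,Q_i$ and vectors $f,\beta\in\R^n$ such that
$\mu_j=\beta^\top\Pi\mathcal H^j\Pi^\top f$ satisfies
\begin{equation}\label{rel}
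\mu_0=\dots=\mu_{L-2}=0,\qquad\mu_{L-1}\ne0 .
\end{equation}
Moreover, $\Pi^\top f$ is a cyclic vector of $\mathcal H$.
\end{proposition}

\begin{proof}
For a $k\times k$ matrix $M$ and $b,c\in\R^k$, put
\[
[M,b,c](z)=\det\begin{pmatrix}zI+M&b\\c^\top&0\end{pmatrix}
=-\det(zI+M)\sum_{j\ge0}c^\top(-M)^jb\,z^{-j-1}.
\]
This is a polynomial of degree less than $k$, with the following properties.
\begin{enumerate}[(a)]
\item It is unchanged if $b\xi^\top+\eta c^\top$ is added to $M$.
\item If $c$ is cyclic for $M^\top$, then $b\mapsto[M,b,c]$ is a linear
isomorphism onto the polynomials of degree less than $k$. The same holds for
$c\mapsto[M,b,c]$ if $b$ is cyclic for $M$.
\item It is a nonzero constant if and only if $c^\top M^jb$ vanishes for $j<k-1$
but not for $j=k-1$. In this case $(c^\top M^{i+j}b)_{0\le i,j<k}$ is
nonsingular, so $b$ and $c$ are cyclic for $M$ and $M^\top$.
\end{enumerate}
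We write $\varepsilon S_i$ in place of $S_i$. By (c), it is enough to arrange
that $P:=[-\mathcal H,\Pi^\top f,\Pi^\top\beta]$ equals the constant
$\varepsilon^N$ for some $\varepsilon>0$.

{\bf Step 1.} We describe $S_i,Q_i$ by the following vectors of $\R^N$:
\[
p_{jl}=p_{lj}=\big((S_i)_{jl}\big)_{i=1}^N,\qquad
q_{jl}=q_{lj}=\frac1{j+l}\big((Q_i)_{jl}\big)_{i=1}^N .
\]
Let $\mathsf S_j$ be the $n\times N$ matrix with rows $p_{jl}^\top$, and
$\mathsf Q_j$ the $N\times n$ matrix with columns $(j+l)q_{jl}$. Taking a Schur
complement gives
\[
P(s)=\prod_{l=1}^n(s+l)^N\,\det\begin{pmatrix}
sI-A-\varepsilon\sum_l\frac{\mathsf S_l\mathsf Q_l}{s+l}&f\\ \beta^\top&0
\end{pmatrix}.
\]
Hence $P_j(z):=\varepsilon^{-N}P(-j+\varepsilon z)$ equals
\[
\prod_{l\ne j}(l-j+\varepsilon z)^N\,\det\begin{pmatrix}
(\varepsilon z-j)I-A-\varepsilon\sum_{l\ne j}
\frac{\mathsf S_l\mathsf Q_l}{l-j+\varepsilon z}&\mathsf S_j&f\\
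\mathsf Q_j&zI_N&0\\ \beta^\top&0&0\end{pmatrix},
\]
which extends analytically to $\varepsilon=0$. Since $\deg P<L$, for
$\varepsilon>0$ the identity $P\equiv\varepsilon^N$ follows from the $L$ scalar
equations
\begin{equation}\label{eqs}
P(j)=\varepsilon^N,\qquad P_j(z)=1+O(z^N)\ \text{ as }z\to0,\qquad 1\le j\le n.
\end{equation}

Now let $\varepsilon=0$. Then $P(j)$ is a fixed nonzero multiple of
$\beta_jf_j$. We take $\beta=e_n$ and $f=e_1+\dots+e_{n-1}$, so that $P(j)=0$.
Eliminating the block $-jI-A$ gives
\[
P_j=c_j\Big[\sum_{l=1}^nq_{jl}p_{jl}^\top,\ b_j,\ p_{jn}\Big],\qquad
b_j=\sum_{l<n}q_{jl},
\]
where $c_j\ne0$ depends only on $j,n,N$. Put $j'=j$ for $j<n$ and $n'=1$. By (a),
\begin{equation}\label{Pj}
P_j=c_j[M_j,b_j,p_{jn}],\qquad
M_j=\sum_{l<n,\ l\ne j'}q_{jl}(p_{jl}-p_{jj'})^\top .
\end{equation}

{\bf Step 2.} We find positive definite $S_i,Q_i$ for which all polynomials
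\eqref{Pj} equal $1$.

For fixed $j<n$, $M_j$ is a sum of $n-2\ge N-1$ arbitrary matrices of rank at
most one. It can therefore be a nilpotent Jordan block, and so it is
nonderogatory on a nonempty Zariski open set of parameters. Fix $p_{jl}$
($j,l<n$) and $q_{jl}$ ($j,l<n$, $j\ne l$) so that $M_1,\dots,M_{n-1}$ are
nonderogatory and the leading $(n-1)\times(n-1)$ blocks of all $S_i$ are
positive definite.

The leading blocks of the $Q_i$ are positive definite as soon as all entries of
the vectors $q_{jj}$, $j<n$, exceed some constant. By (b) and (c), the equation
$P_j=1$ defines a homeomorphism $b_j\mapsto p_{jn}$ between the dense open sets
of cyclic vectors of $M_j$ and of $M_j^\top$. Also, $b_j$ is $q_{jj}$ plus a
fixed vector. Thus, keeping the positivity and $P_1=\dots=P_{n-1}=1$, we can
move $p_{1n},\dots,p_{n-1,n}$ independently in nonempty open sets. Choose them so
that the vectors $h_l=p_{l+1,n}-p_{1n}$, $1\le l<N$, are linearly independent.

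Next choose $h_N=p_{nn}$ outside their span, with entries so large that all
$S_i>0$. Let $h_1^*,\dots,h_N^*$ be the dual basis. Put $q_{nl}=h_l^*$ for
$2\le l\le N$ and $q_{nl}=0$ for $N<l<n$. Then $M_n^\top h_l=h_{l-1}$ for
$l\ge2$, so $p_{nn}$ is cyclic for $M_n^\top$. By (b), we can choose $q_{n1}$ so
that $P_n=1$. Finally, take the entries of $q_{nn}$ so large that all $Q_i>0$. By
\eqref{Pj}, $q_{nn}$ affects no $P_j$, and no $q_{nl}$ affects $P_j$ for $j<n$.

{\bf Step 3.} We have solved \eqref{eqs} at $\varepsilon=0$. Regard
$(\beta_1,\dots,\beta_{n-1},f_n)$ and the vectors $q_{jj'}$, $1\le j\le n$, as
the $L$ unknowns. At our solution, the Jacobian of $(P(j))_j$ is diagonal and
invertible in the first group of unknowns, and zero in the second group. By
\eqref{Pj}, (b) and (c), the Jacobian of the remaining equations in the second
group is block diagonal and invertible. The implicit function theorem solves
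\eqref{eqs} for small $\varepsilon>0$, and positive definiteness is preserved.
\end{proof}

\subsection{Fewer agents than states}

\begin{theorem}\label{T:few}
Let $N<n$. There is an exactly controllable system satisfying (H1), with $A$
nonderogatory, whose depth is $2(1+N)n$.
\end{theorem}

\begin{proof}
Take $A,S_i,Q_i,f,\beta$ from Proposition \ref{P:rel}. Let $m_0=n+1$ and
$m_i=n$, and put
\[
D_0=\begin{pmatrix}I_n&0\end{pmatrix},\quad
B_0=\begin{pmatrix}0&f\end{pmatrix},\quad
\widehat B_0=\begin{pmatrix}f\beta^\top&0\end{pmatrix},\quad
B_i=S_i^{1/2},\quad R_i=I_n .
\]
All other coefficients are zero, so $\bar B_0$ is the only nonzero mean-field
coefficient. By \eqref{bold},
\[
\bA=\hA=\mathcal H,\quad\bC=0,\quad\hC=\Pi^\top f\beta^\top\Pi,\quad
\bB=\begin{pmatrix}0&\Pi^\top f\end{pmatrix},\quad\hB=0 .
\]
Thus $\Gamma_w=0$ unless $w=\mathsf a^j\mathsf c\mathsf a^i$. In that case its
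only possibly nonzero column is $\mu_i\Pi\mathcal H^j\Pi^\top f$. Since
$\mu_{L-1}\ne0$ and $\Pi^\top f$ is cyclic, $\mathscr X=\R^n$. The product of
this column with $\beta$ is $\mu_i\mu_j$, so \eqref{rel} gives
\begin{equation}\label{word}
\beta^\top\Gamma_w\ne0\quad\Longrightarrow\quad
w=\mathsf a^j\mathsf c\mathsf a^i\ \text{ with }i,j\ge L-1 .
\end{equation}
Hence $\beta\perp\mathscr X_{2L-1}$, and $\kappa=2L$.
\end{proof}

\begin{remark}\label{R:few}
(i). If we take $\widehat B_0=B_0$ instead, the system has no mean-field items
and its depth is $L$. So, for $N<n$, the $L$ blocks of
\cite[Corollary 3.14]{CY} are all needed as well.

(ii). For $N\ge n$, add agents with $B_i=Q_i=0$ and $R_i=I_n$ to the example
with $n-1$ agents. This gives the depth $2n^2$ under (H1).
\end{remark}

\subsection{A relay of agents}

When $C\ne0$, two agents together can delay a signal by $2n$ letters. The delay
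comes from a shift and a matrix unit, the classical pair of length $2n-2$ (see
\cite{LR} for example). We connect many such delays in series.

\begin{theorem}\label{T:relay}
Let $N\ge n\ge4$ and $r=\min\{\lfloor N/2\rfloor,n-3\}$. There is an exactly
controllable system, with $C$ nonderogatory, whose depth is at least
$n^2+2nr+1$.
\end{theorem}

\begin{proof}
Let $Je_k=e_{k+1}$ for $k<n$, $Je_n=0$, and $E=e_1e_n^\top$. For $1\le j\le r$,
$h\in\{1,2\}$ and $i=2(j-1)+h$, put
\[
Q_i=-e_he_{j+2}^\top-e_{j+2}e_h^\top,\qquad Z_i=(-1)^{h-1}e_{j+3}e_{n-2+h}^\top .
\]
Let $Q_i=Z_i=0$ for $i>2r$. Take $m_0=n+1$, $m_i=2n$, $A=-E^\top$, $C=-J^\top$,
$D_0=(I_n\ \ 0)$, $B_0=(0\ \ e_3)$, zero terminal weights, and
\[
B_i=\begin{pmatrix}I_n&0\end{pmatrix},\qquad
D_i=\begin{pmatrix}0&-Z_i^\top\end{pmatrix},\qquad
R_i=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}.
\]
The subspace $\{x_1=x_2=0\}$ of $\R^L$ is invariant under $\bA$ and $\bC$, and on
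it
\[
\bA\big(x,(y_i)\big)=\big(0,(Ey_i-Q_ix)\big),\qquad
\bC\big(x,(y_i)\big)=\Big(\sum_iZ_iy_i,\ (Jy_i)\Big).
\]
Consider the formal series
\[
\xi_j=\sum_w\big(e_{j+3}^\top\Pi\,w(\bA,\bC)\,\Pi^\top e_3\big)w,\qquad
\varphi=\sum_w\big(e_{n-1}^\top w(E,J)e_1-e_n^\top w(E,J)e_2\big)w .
\]
The formulas for $\bA,\bC$ say that $\xi_0=1$ and
$\xi_j=\mathsf c\,\varphi\,\mathsf a\,\xi_{j-1}$ for $1\le j\le r$.

Each of $E,J$ sends $e_k$ to $e_{k+1}$ (indices modulo $n$) or to zero. Hence
only words of length congruent to $n-2$ modulo $n$ occur in $\varphi$. In length
$n-2$ the only candidate is $\mathsf c^{n-2}$, whose coefficient is $1-1=0$. The
word $\mathsf c^{n-2}\mathsf a\mathsf c^{n-1}$ has coefficient $1$. So the
shortest words in $\varphi$ have length $2n-2$. Since the free algebra has no
zero divisors, the shortest words in $\xi_r$ have length $2nr$.

For the hatted coefficients we use Proposition \ref{P:rel} with $n-1$ agents, so
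that $L$ is replaced by $n^2$ in \eqref{rel}. It provides $\widehat A$,
$\widehat Q_i$, $S_i$ ($i<n$), $f$ and $\beta$. Put $\widehat Q_i=S_i=0$ for
$i\ge n$, and
\[
\widehat B_i=(S_i^{1/2}\ \ 0),\quad\widehat R_i=I_{2n},\quad\widehat D_i=0,\quad
\widehat C=0,\quad\widehat D_0=D_0,\quad\widehat B_0=(fe_{r+3}^\top\ \ 0).
\]
Then $\hB=0$ and $\hC=\Pi^\top fe_{r+3}^\top\Pi$. For
$w=\mathsf a^j\mathsf cw'$, the only possibly nonzero column of $\Gamma_w$ is
$\Pi\hA^j\Pi^\top f$ times the coefficient of $w'$ in $\xi_r$. As before,
$\mathscr X=\R^n$, while $\beta^\top\Gamma_w\ne0$ requires $j\ge n^2-1$ and
$|w'|\ge2nr$. Therefore $\beta\perp\mathscr X_{n^2+2nr}$.
\end{proof}

\section{Upper bounds for the depth}\label{S4}

By \eqref{two}, we have to bound $d_\beta$ and $\nu$. The first involves one
matrix and is easy to bound. The second involves two noncommuting matrices.

\subsection{The mean part}

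\begin{proposition}\label{P:mean}
Every system satisfies $\kappa\le\nu+n+n\min\{N,n\}$. If $N\ge n$, then
$\kappa<2L$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the lower right block of $\hA$. It consists of $N$ copies of
$-\widehat A^\top$, so its minimal polynomial has degree at most $n$. Consider
the rows $(\xi,\eta)$ with $\xi$ arbitrary and $\eta$ in the span of the rows of
$\hA_2\Omega^j$, $j<n$. They form an $\hA$-invariant space of dimension at most
$n+n\min\{N,n\}$, which contains the rows of $\Pi$. This bounds $d_\beta$, and
\eqref{two} gives the first assertion.

Suppose that $N\ge n$ and $\kappa=2L$. Choose $\beta\perp\mathscr X_{2L-1}$ not
orthogonal to $\mathscr X$. By \eqref{two}, $d_\beta=\nu=L$. So $V_L=\R^L$, and
the rows $l_j=\beta^\top\Pi\hA^j$, $j<L$, form a basis. Orthogonality to
$\mathscr X_{2L-1}$ gives $\hB=0$ and $l_j\hC=0$ for $j\le L-2$. Since
$\mathscr X\ne0$, $\hC$ has rank one. Its lower right block consists of $N\ge2$
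copies of $-\widehat C^\top$, so $\widehat C=0$. Thus the range of $\hC$ is
spanned by some $v_0=\Pi^\top f$.

Put $v_j=\hA^jv_0$. The number $l_iv_j$ is zero for $i+j<L-1$ and nonzero for
$i+j=L-1$. Hence $v_0,\dots,v_{L-1}$ form a basis, and $\Pi v_j\in\beta^\perp$
for $j\le L-2$. By induction on $j$, the vector formed by the last $Nn$
coordinates of $v_j$ lies in $\sum_{i<n}\Omega^i\widehat Q\beta^\perp$ for all
$j\le L-1$. It follows that $Nn\le n(n-1)$, a contradiction.
\end{proof}

\subsection{Relations of small size}

Let $\Bbbk=\mathbb C(s_j,t_j:j\in\mathbb Z)$, and let $\sigma$ be the
automorphism of $\Bbbk$ which raises all indices by one. We use polynomials in
the noncommuting letters $\mathsf a,\mathsf c$ with coefficients in
$\Bbbk^{m\times m}$. They are evaluated at pairs of matrices through the
Kronecker product. A {\it pencil} is such a polynomial of degree at most one.

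\begin{definition}\label{D:size}
A polynomial $p$ has {\rm size} at most $i_0+j_0$ if
\[
p=\sum_{i=0}^{i_0}\sum_{j=0}^{j_0}\alpha_1\cdots\alpha_i\;c_{ij}\;
\gamma_j\cdots\gamma_1
\]
with pencils $\alpha_h,\gamma_h$ and constants $c_{ij}\in\Bbbk^{m\times m}$. It
is {\rm monic} if its homogeneous part of highest degree is
$(\mathsf a+t_{j_1}\mathsf c)\cdots(\mathsf a+t_{j_d}\mathsf c)I_m$ with distinct
$j_1,\dots,j_d$. It is a {\rm relation} of $(F,G)$ if $p(F,G)=0$.
\end{definition}

In this subsection $F,G\in\mathbb C^{b\times b}$ have no common nontrivial
invariant subspace. By Burnside's theorem, their words span
$\mathbb C^{b\times b}$. Our aim is the following result.

\begin{proposition}\label{P:short}
(i). If a linear combination of $F$ and $G$ is nonderogatory, then $(F,G)$ has a
monic relation of size at most $2b-1$.

(ii). In general, $(F,G)$ has a monic relation of size at most
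$2b\log_2b+4b-1$.
\end{proposition}

Part (i) refines the length bound of \cite{GLMS}. Part (ii) adapts the rank
halving of Shitov \cite{Sh}. The appearance of noncommutative rank in \cite{Lin}
suggested its use here. The length bounds implied by Proposition \ref{P:short}
are not new; what we need is the bound on the size.

Put $M_j=s_jI+F+t_jG$, $g_0=I$ and $g_j=M_j\cdots M_1$. On matrices over $\Bbbk$
with $b$ rows, define the semilinear bijection
$\tau\Lambda=\sigma^{-1}(M_1\Lambda)$. Then
$\tau^j\Lambda=\sigma^{-j}(g_j\Lambda)$, and $\tau$ commutes with right
multiplication by complex matrices.

\begin{lemma}\label{L:cyc}
Let $x\in\Bbbk^b$ be nonzero, and let $\lambda$ and $u$ be a nonzero complex row
and column. Then each of the three families $\tau^jx$, $\lambda g_j$ and
$M_1\cdots M_ju$, with $0\le j<b$, is a basis over $\Bbbk$.
\end{lemma}

\begin{proof}
If the first family is dependent, there is a subspace $0\ne E\ne\Bbbk^b$ with
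$\tau E=E$, that is, $g_jE=\sigma^jE$ for all $j$. For some $h$, $E$ is defined
over the field of the variables with indices in $[-h,h]$. For large $j$, the
product $M_{j-h-1}\cdots M_{h+1}$ maps $g_hE$ into
$(M_j\cdots M_{j-h})^{-1}\sigma^jE$. Neither of these two subspaces involves the
variables of that product. Comparing coefficients, every word in $F,G$ of length
at most $j-2h-1$ maps the first subspace into the second. For large $j$ this
contradicts Burnside's theorem.

If $\lambda g_jx=0$ for all $j<b$, then $\lambda\tau^jx=0$ for all $j<b$, and so
$x=0$. This settles the second family. The third is the transpose of the second
family for the pair $(F^\top,G^\top)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:short}-(i)]
Let $q_i=M_{-1}\cdots M_{-i}$. We claim that the matrices $q_ig_j$, $0\le i,j<b$,
form a basis of $\Bbbk^{b\times b}$. It suffices to check this for one
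specialization of the variables with negative indices. Being nonderogatory is an
open condition, so some $F+tG$ with $t\in\mathbb C$ is nonderogatory. Let
$\lambda_1,\dots,\lambda_b$ be its eigenvalues with multiplicity, and specialize
$M_{-i}=F+tG-\lambda_iI$. Then $\Rank q_i=b-i$ for $i\le b$, so there are complex
rows $\eta_i$ with $\eta_iq_i\ne0=\eta_iq_{i+1}$.

Suppose that $\sum c_{ij}q_ig_j=0$, and let $i$ be the least index with some
$c_{ij}\ne0$. Multiplication by $\eta_i$ gives $\sum_jc_{ij}(\eta_iq_i)g_j=0$,
contrary to Lemma \ref{L:cyc}. This proves the claim. Expanding $q_bg_{b-1}$ in
this basis gives a monic relation with $m=1$ and size at most $b+(b-1)$.
\end{proof}

Let $\cL$ be the span of $I,F,G$. For a subspace $S\subset\Bbbk^{b\times b}$ and
$Z\in\mathbb C^{b\times b}$, put
\[
S\cL=S+SF+SG,\qquad\delta(S)=\dim(S\cL/S),\qquad
\delta_Z(S)=\dim\big((S+SZ)/S\big).
\]

\begin{lemma}\label{L:half}
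There is a complex matrix $Z$ of rank one such that
$\delta_Z(S)\le\delta(S)\log_2b$ for every $S$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $P\subset S\subset Y$ be subspaces, and let $\omega$ be a word
in $F,G$ of length $d$. Assume that all shorter words map $P$ into $Y$ by right
multiplication. We show that
\begin{equation}\label{flow}
\dim\big((P\omega+Y)/Y\big)\le\delta(S).
\end{equation}
The case $d=0$ is trivial. Let $Y_j$ be the space of matrices mapped into $Y$ by
all words of length less than $j$. Then
$\Bbbk^{b\times b}=Y_0\supset Y_1=Y\supset Y_2\supset\cdots$ and $P\subset Y_d$.
Each letter induces maps $Y_j/Y_{j+1}\to Y_{j-1}/Y_j$ for $j\ge1$.

Let $S_j\subset S_j'$ be the images of $S\cap Y_j$ and $S\cL\cap Y_j$ in
$Y_j/Y_{j+1}$. Each letter maps $S_j$ into $S'_{j-1}$. Moreover $S_0=0$ and
$\sum_j\dim(S_j'/S_j)\le\delta(S)$. Start from $\Lambda\in P$, whose class lies
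in $S_d$, and apply the letters of $\omega$ in turn. Requiring the class to lie
in $S_j$, successively for $j=d-1,\dots,0$, imposes at most $\delta(S)$ linear
conditions on $\Lambda$. These conditions imply $\Lambda\omega\in Y$, which
proves \eqref{flow}.

{\bf Step 2.} Let $Z$ have rank $\rho\ge2$. We construct $Z'$ with
$1\le\Rank Z'\le\rho/2$ and $\delta_{Z'}\le\delta_Z+\delta$. Since $\delta_I=0$,
iterating this from $Z=I$ proves the lemma.

Write $Z=UV$ with $U\in\mathbb C^{b\times\rho}$ and
$V\in\mathbb C^{\rho\times b}$. By Burnside's theorem, there is a shortest word
$\omega$ such that $K=V\omega U$ is not a scalar matrix. Let $\lambda$ be an
eigenvalue of $K$ of least algebraic multiplicity, and let $K_0$ be the leading
Laurent coefficient of $(zI-K)^{-1}$ at $\lambda$. If $K$ has at least two
eigenvalues, the rank of $K_0$ is at most that multiplicity. Otherwise
$K_0^2=0$. In both cases $1\le\Rank K_0\le\rho/2$. Put $Z'=UK_0V$.

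Given $S$, let $T_1=SU$ and $T_0=\{\Lambda\in T_1:\Lambda V\in S\}$. Then
$\dim(T_1/T_0)=\delta_Z(S)$. By the choice of $\omega$, Step 1 applies to
$P=T_0V$ and $Y=\{\Lambda:\Lambda U\in T_1\}$. Hence $T_2=T_1+T_0K$ satisfies
\[
\dim(T_2/T_0)\le\delta_Z(S)+\delta(S).
\]
If $z\in\mathbb C$ is not an eigenvalue of $K$, the map
$T_2\to\Bbbk^{b\times\rho}/T_0$ induced by $(zI-K)^{-1}$ vanishes on
$T_0(zI-K)\subset T_2$. So its rank is at most $\dim(T_2/T_0)$. Minors are
rational functions of $z$, so the same bound holds for the map induced by $K_0$.
Since $SZ'=T_1K_0V$ and $T_0V\subset S$, we get
$\delta_{Z'}(S)\le\dim(T_2/T_0)$.
\end{proof}

We also need the Hall-type theorem for noncommutative rank.

\begin{lemma}[see \cite{FR,IQS}]\label{L:hall}
Let $\mathcal M$ be a linear space of linear maps $E\to E'$ between
finite-dimensional spaces over an infinite field $\Bbbk$. Assume that
$\dim(\mathcal MS)\ge\dim S$ for every subspace $S\subset E$, where $\mathcal MS$
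is the span of all images of $S$. Then $\Bbbk^{m\times m}\otimes\mathcal M$
contains an injective map for some $m$.
\end{lemma}

This is usually stated for $\dim E=\dim E'$. The form above follows by adding to
$E$ a summand of dimension $\dim E'-\dim E$, on which all maps are allowed.

\begin{proof}[Proof of Proposition \ref{P:short}-(ii)]
By part (i), we may assume $b\ge2$. Let $Z=u\lambda$ be given by Lemma
\ref{L:half}, and let $h=\lfloor\log_2b\rfloor$ and $k=(h+1)b$. The iteration in
that lemma has at most $h$ steps, so $\delta_Z\le h\delta$. Define
\[
\mathcal N_J=\{\Lambda\in\Bbbk^{b\times b}:\tr(g_j\Lambda)=0\text{ for }j<J\}
=\{\Lambda:\tr(\tau^j\Lambda)=0\text{ for }j<J\}.
\]
Then $\tau^j\mathcal N_{2b-1}\subset\mathcal N_b$ for $0\le j<b$. For a tuple
$\mathbf S=(S_0,\dots,S_{k-1})$ of subspaces of $\Bbbk^{b\times b}$, put
\[
e(\mathbf S)=\sum_{i=0}^{k-1}\dim S_i-\sum_{i=1}^{k-1}\dim(S_{i-1}\cL+S_i).
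\]
This function is invariant under $\tau$. With sums and intersections taken
componentwise, it satisfies
\begin{equation}\label{super}
e(\mathbf S\cap\mathbf S')+e(\mathbf S+\mathbf S')\ge e(\mathbf S)+e(\mathbf S').
\end{equation}
Let $\mathcal M$ be the space of the maps
\begin{equation}\label{maps}
(\Lambda_i)_{i=0}^{k-1}\longmapsto(\Lambda_{i-1}X_i-z_i\Lambda_i)_{i=1}^{k-1},
\qquad X_i\in\Bbbk\otimes\cL,\quad z_i\in\Bbbk .
\end{equation}

{\bf Step 1.} We show that $e(\mathbf S)\le0$ whenever all
$S_i\subset\mathcal N_{2b-1}$. Suppose not, and let $\mathbf S$ be minimal under
inclusion among such tuples with $e(\mathbf S)>0$. Let $\mathbf S'$ maximize $e$
among the tuples of subspaces of $\mathcal N_b$. Then $e(\mathbf S')>0$. For
$0\le j<b$, \eqref{super} and maximality give
$e(\tau^j\mathbf S\cap\mathbf S')\ge e(\tau^j\mathbf S)>0$. By minimality,
\begin{equation}\label{thick}
\tau^j\mathbf S\subset\mathbf S',\qquad0\le j<b.
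\end{equation}

We claim that $S_iu=0$ for at most $b-1$ indices $i$. Suppose that this holds for
$i_0<\dots<i_{b-1}$. In \eqref{maps}, take all $z_i=1$, $X_{i_j}=M_j$ for
$1\le j<b$, and $X_i=I$ otherwise. Since $e(\mathbf S)>0$, this map has a nonzero
kernel vector in $\bigoplus_iS_i$. It satisfies
$\Lambda_i=\Lambda_0X_1\cdots X_i$, so $\Lambda_0M_1\cdots M_ju=0$ for
$0\le j<b$. Lemma \ref{L:cyc} gives $\Lambda_0=0$, and then all $\Lambda_i$
vanish. This contradiction proves the claim.

Let $S_iu\ne0$. By \eqref{thick} and Lemma \ref{L:cyc}, $S_i'u=\Bbbk^b$. Hence
$S_i'Z$ is the $b$-dimensional space of all $x\lambda$ with $x\in\Bbbk^b$. Since
$\tr(g_jx\lambda)=\lambda g_jx$, Lemma \ref{L:cyc} shows that this space meets
$\mathcal N_b\supset S_i'$ only in zero. Thus
$b=\delta_Z(S_i')\le h\,\delta(S_i')$. This applies to at least $k-b$ indices
$i\le k-2$, and so
\[
e(\mathbf S')\le\dim S'_{k-1}-\sum_{i=0}^{k-2}\delta(S_i')
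\le b^2-(k-b)\frac bh=0,
\]
a contradiction.

{\bf Step 2.} Let $S$ be a subspace of $(\mathcal N_{2b-1})^k$, with coordinate
projections $S_i$. Then $\mathcal MS=\bigoplus_i(S_{i-1}\cL+S_i)$ and
$\dim S\le\sum_i\dim S_i$. By Step 1, Lemma \ref{L:hall} applies to $\mathcal M$
on $(\mathcal N_{2b-1})^k$. So, for some $m$, there is an injective map
\eqref{maps} in which each $\Lambda_i$ is a row of $m$ blocks from
$\mathcal N_{2b-1}$, $X_i\in\Bbbk^{m\times m}\otimes\cL$, and
$z_i\in\Bbbk^{m\times m}$ acts on the right.

Injectivity is a Zariski open condition, so we may take the $z_i$ invertible, and
then normalize them to $I_m$. Now $X_i=\alpha_i(F,G)$ for pencils $\alpha_i$.
Injectivity says that the only $\Lambda\in\Bbbk^{b\times mb}$ for which all blocks
of all $\Lambda X_1\cdots X_i$, $0\le i<k$, lie in $\mathcal N_{2b-1}$ is zero.
By the trace pairing, the matrices
\[
X_1\cdots X_i\,(c\otimes g_j),\qquad c\in\Bbbk^m,\quad0\le i<k,\quad0\le j<2b-1,
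\]
span $\Bbbk^{mb\times b}$. Apply this to the $m$ block columns of
$I_m\otimes g_d$, where $d=k+2b-2$. We obtain
\[
I_m\otimes g_d=\sum_{i<k}\ \sum_{j<2b-1}X_1\cdots X_i\,(c_{ij}\otimes g_j)
\]
with $c_{ij}\in\Bbbk^{m\times m}$. The terms on the right have degree less than
$d$. So this is a monic relation, of size at most $(k-1)+d=2hb+4b-3$.
\end{proof}

\subsection{The centered part}

We can now bound $\nu$ independently of the number of agents.

\begin{theorem}\label{T:cent}
Every system satisfies $\nu\le n(n+1)(2\log_2n+4)$. If a linear combination of
$A$ and $C$ is nonderogatory, then $\nu\le2n(n+1)$.
\end{theorem}

\begin{proof}
Let $\bA^0,\bC^0$ be obtained from $\bA,\bC$ by replacing the first $n$ columns
with zeros. We construct a relation of $(\bA^0,\bC^0)$ and estimate its rank at
$(\bA,\bC)$ from both sides.

{\bf Step 1.} Take a maximal chain
$0=U_0\subset U_1\subset\dots\subset U_r=\mathbb C^n$ of common invariant
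subspaces of $-A^\top$ and $-C^\top$. Let $b_l=\dim(U_l/U_{l-1})$. Let $p_l$ be a
monic relation of the pair induced on $U_l/U_{l-1}$, as in Proposition
\ref{P:short}. Subquotients of a nonderogatory matrix are nonderogatory, so in
the second case of the theorem part (i) applies to every $l$. Let
$p_0=\mathsf a+t_0\mathsf c$, which has size at most one.

By taking block diagonal copies and applying powers of $\sigma$, we may assume
that all $p_l$ have the same $m$ and involve disjoint sets of variables. Then
$p=p_0p_1\cdots p_r$ is monic. Its degree $d$ is at most the sum $\Sigma$ of the
sizes of the $p_l$. Since $\sum b_l=n$, we have $\Sigma\le2n\log_2n+4n$, and
$\Sigma\le2n$ in the second case.

The subspaces $\mathbb C^n\oplus U_l^N$ are invariant under $\bA^0$ and $\bC^0$.
After tensoring with $\Bbbk^m$, the matrix $p_l(\bA^0,\bC^0)$ maps the $l$-th of
them into the preceding one, and $p_0(\bA^0,\bC^0)$ annihilates
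$\mathbb C^n\oplus0$. Hence $p(\bA^0,\bC^0)=0$.

{\bf Step 2.} We denote values at $(\bA^0,\bC^0)$ by a superscript $0$, and
values at $(\bA,\bC)$ by no superscript. For any pencil $\alpha$, the difference
$\alpha-\alpha^0$ has at most $mn$ nonzero columns. Write $p_l$ as in Definition
\ref{D:size}, with $\mathsf q_i=\alpha_1\cdots\alpha_i$ and
$\mathsf g_j=\gamma_j\cdots\gamma_1$. Since
\[
\mathsf q_i-\mathsf q_i^0=\sum_{h\le i}\mathsf q_{h-1}(\alpha_h-\alpha_h^0)
\alpha_{h+1}^0\cdots\alpha_i^0,
\]
the columns of all $\mathsf q_i-\mathsf q_i^0$ lie in one space of dimension at
most $mni_0$. Likewise, the rows of all $\mathsf g_j-\mathsf g_j^0$ lie in one
space of dimension at most $mnj_0$. Therefore
\[
p_l-p_l^0=\sum_{i,j}(\mathsf q_i-\mathsf q_i^0)c_{ij}\mathsf g_j
+\sum_{i,j}\mathsf q_i^0c_{ij}(\mathsf g_j-\mathsf g_j^0)
\]
has rank at most $mn(i_0+j_0)$. Telescoping over $l$ and using Step 1, we get
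\begin{equation}\label{up}
\Rank p(\bA,\bC)\le mn\Sigma .
\end{equation}

{\bf Step 3.} Let $1\le k\le\nu-d$. Since $V_{k+d}\ne V_{k+d-1}$, some word of
length $d$ maps some $v_k\in V_k$ outside $V_{k+d-1}$. Let $\pi I_m$ be the part
of $p$ of degree $d$. Every word of length $d$ occurs in $\pi$, and the
coefficients are distinct monomials in the $t_j$. Hence $\pi(\bA,\bC)v_k$ lies in
$\Bbbk\otimes V_{k+d}$ but not in $\Bbbk\otimes V_{k+d-1}$. For $c\in\Bbbk^m$,
\[
p(\bA,\bC)(c\otimes v_k)\equiv c\otimes\pi(\bA,\bC)v_k
\pmod{\Bbbk^m\otimes V_{k+d-1}}.
\]
So the range of $p(\bA,\bC)$ gains at least $m$ dimensions at each of these
levels, and $\Rank p(\bA,\bC)\ge m(\nu-d)$. Together with \eqref{up}, this gives
$\nu\le d+n\Sigma\le(n+1)\Sigma$.
\end{proof}

\section{Regulator's energy on short horizons}\label{S5}

For an exactly controllable system, define
\[
\mathcal E(T)=\sup_{|x_0|=1}\ \inf\ \E\int_0^T|u_0|^2\,\dd s,
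\]
where the infimum is over the solutions of \eqref{state}--\eqref{adj} with
$x(0)=x_0$ and $x(T)=0$. For ordinary differential equations, Seidman \cite{Se}
showed that the number of Kalman blocks determines the order of this energy. We
follow his idea with the stochastic Taylor expansion. Let $\|w\|$ be the weight
of $w$, where $\mathsf a$ counts $2$ and $\mathsf c$ counts $1$. Let $\gamma$ be
the least integer such that the columns of the $\Gamma_w$ with $\|w\|<\gamma$
span $\R^n$.

\begin{theorem}\label{T:energy}
For every exactly controllable system, $T^\gamma\mathcal E(T)$ stays between two
positive constants for small $T$, and
\[
\kappa\le\gamma\le\min\{2\kappa-1,\ 4L-2\}.
\]
Some exactly controllable system has $\gamma=4L-2$ if and only if $N<n$. In that
case it can be chosen to satisfy (H1).
\end{theorem}

\begin{proof}
{\bf Step 1.} If $x(T)=0$, then \eqref{back} is a mean-field backward equation
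with zero terminal value. By the standard estimate, the $L^2$ norms of $y$ and
$z$ are bounded by a multiple of that of $v$, uniformly for $T\le1$. So, by Lemma
\ref{L:CY}-(i), the least energies of $u_0$ and $v$ are comparable. By Lemma
\ref{L:CY}-(ii), the latter is $\langle\mathbf G^{-1}x_0,x_0\rangle$, where
$\mathbf G=\E\int_0^T\Theta\Theta^\top\dd s$. It remains to show that the least
eigenvalue of $\mathbf G$ has the order $T^\gamma$.

The process $\Psi=(\E\Phi\ \ \Phi-\E\Phi)$ satisfies $\Psi(0)=(I_L\ \ 0)$ and
\[
\dd\Psi=-\Psi\begin{pmatrix}\hA&0\\0&\bA\end{pmatrix}\dd s
-\Psi\begin{pmatrix}0&\hC\\0&\bC\end{pmatrix}\dd W,\qquad
\Theta=\Pi\Psi\begin{pmatrix}\hB\\\bB\end{pmatrix}.
\]
Let $\mathcal I_\emptyset=1$,
$\mathcal I_{w\mathsf a}=\int_0^\cdot\mathcal I_w\,\dd s$ and
$\mathcal I_{w\mathsf c}=\int_0^\cdot\mathcal I_w\,\dd W$. Iterating the equation
gives, for $s\le1$,
\[
\Theta(s)=\sum_{\|w\|<\gamma}(-1)^{|w|}\Gamma_w\mathcal I_w(s)+\rho(s),\qquad
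\E|\rho(s)|^2=O(s^\gamma).
\]
For $w=\mathsf a^{j_0}\mathsf c\mathsf a^{j_1}\cdots\mathsf c\mathsf a^{j_r}$,
$\mathcal I_w(s)$ is the $r$-fold It\^o integral of the kernel
$\prod_{i=0}^r(s_{i+1}-s_i)^{j_i}/j_i!$, where $s_0=0$ and $s_{r+1}=s$. Hence the
$\mathcal I_w$ are linearly independent in $L^2((0,1)\times\Omega)$.

By Brownian scaling, uniformly in unit vectors $\beta$, the squared
$L^2((0,T)\times\Omega)$ norm of $\beta^\top(\Theta-\rho)$ is comparable to
\[
\sum_{\|w\|<\gamma}T^{\|w\|+1}|\beta^\top\Gamma_w|^2 .
\]
By the definition of $\gamma$, the minimum of this sum over $\beta$ has the order
$T^\gamma$. The squared norm of $\rho$ is $O(T^{\gamma+1})$. This proves the
first assertion.

{\bf Step 2.} Since $|w|\le\|w\|\le2|w|$, we have $\kappa\le\gamma\le2\kappa-1$.
The words $\mathsf a^j$ and $\mathsf a^j\mathsf cw'$ with $j<L$ and $|w'|<L$
suffice to span $\mathscr X$, and their weights are at most $4L-3$. So
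$\gamma\le4L-2$. For $N<n$, \eqref{word} shows that the system of Theorem
\ref{T:few} attains this bound. For $N\ge n$, Proposition \ref{P:mean} gives
$\gamma\le2\kappa-1\le4L-3$.
\end{proof}

\section{The bounds for Problem (D)}\label{S6}

Put
\[
\Delta(n,N)=n\min\{N,n\}+n\min\{N,2n\},
\]
and let $\kappa^\circ(n,N)\le\kappa^*(n,N)$ be the largest depth among the
systems for which a linear combination of $A$ and $C$ is nonderogatory.

\begin{theorem}\label{T:main}
Let $n\ge2$ and $N\ge1$. For systems satisfying (H2), (H4) and (H5), the
following hold.
\begin{enumerate}[(i).]
\item $\kappa^*(n,N)=2(1+N)n$ if and only if $N<n$.
\item $\Delta(n,N)-6n\le\kappa^\circ(n,N)\le\Delta(n,N)+3n$ for every $N$.
\item $\kappa^*(n,N)\le\Delta(n,N)+2n$ for $N\le2n$.
\item $\kappa^*(n,N)\le n(n+1)(2\log_2n+5)$ for every $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) follows from Theorem \ref{T:few} and Proposition \ref{P:mean}. The
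upper bounds follow from Proposition \ref{P:mean}, combined with $\nu\le(1+N)n$
and with Theorem \ref{T:cent}. The lower bound in (ii) follows from Theorem
\ref{T:few} if $N<n$. If $N\ge n\ge4$, it follows from Theorem \ref{T:relay},
since $2r\ge\min\{N,2n\}-6$. If $N\ge n$ and $n\le3$, it follows from Remark
\ref{R:few}-(ii).
\end{proof}

\begin{remark}
Two questions are not settled here. First, for $N>2n$ and arbitrary $A,C$, the
bounds $3n^2-6n$ and $n(n+1)(2\log_2n+5)$ differ by a logarithmic factor, which
enters only through Lemma \ref{L:half}. Second, the relay of Theorem
\ref{T:relay} violates (H1). Under (H1) the largest depth is exactly $2(1+N)n$
for $N<n$, but for $N\ge n$ our lower bound is only $2n^2$.
\end{remark}

\end{document}
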